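# Causal Direction from Two Measurements per Unit Under Generative Exposure Mappings with Modifiers

Claude

*Autonomous unpublished manuscript*

*Abstract:* Entropy-based rules for orienting a deterministic relation depend on the scale of measurement and on an orthogonality postulate. We show that neither is needed when the mechanism $Y=g(X,Z)$ varies across units, the unobserved modifier $Z$ is independent of the unit's exposures, and each unit is measured twice. For invertible noise-free mechanisms on arbitrary standard Borel spaces, with conditionally i.i.d. exposures, the outcome carries at least as much order-two Sibson information about the unit as the exposure does. When the exposure's information is finite, a reverse model exists if and only if $Z$ is independent of the pair of outcomes. The competing reverse model may be invertible, or may be arbitrarily noisy provided it has overlap and finite information. For nondecreasing noise-free mechanisms on the line, we construct a rank coefficient that is nonnegative in the causal direction. Under a support condition, it vanishes only when all units share one strictly increasing mechanism. Under every distribution, it has a root-$n$ asymptotically normal estimator and a finite-sample confidence bound. A corrected test keeps its level under occasion-specific noise of any size in monotone models.

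## 1. Introduction

Suppose that two variables are linked by a function, $Y=g(X)$, and we wish to know which of them generates the other. Purkayastha and Song (2023) call this model a *generative exposure mapping* (GEM). Building on information-geometric causal inference (Daniušis et al., 2010; Janzing et al., 2012), they read the direction from the entropy difference $H(X)-H(Y)$. Its sign is justified when the exposure density is orthogonal to $\log|g'|$ and one knows whether $g$ contracts or expands. The sign can also be reversed by a change of units. Some such convention is unavoidable in this design, because for strictly increasing $g$ the ranks of $X$ and $Y$ coincide. Those authors close by asking for a conditional coefficient that accommodates modifiers, and they suggest that repeated measurements would help. We show that these two extensions, taken together, make the conventions unnecessary.

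Grouped data are known to be informative about direction. The closest work is the causal de Finetti theory of Guo et al. (2023), extended by Reizinger et al. (2025), from which we take the formulation of independent mechanisms. There the graph is identified from conditional independences between occasions, *provided that the law is faithful*. Faithfulness can fail for deterministic mechanisms, and unrestricted conditional independence given a continuous variable has no valid test with power above its level (Shah and Peters, 2020). Huang et al. (2020) compare estimated changes of mechanisms across environments. Montagna and Locatello (2026) use auxiliary environments with an invariant mechanism. Prakash, Xia and Erosheva (2026) develop inference for functional causal models from residual independence tests. For linear panels, the restriction that we exploit is the familiar random-effects restriction (Hausman, 1978; Mundlak, 1978).

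We obtain three results, none of which assumes faithfulness, smoothness or a reference scale. First, for invertible GEMs with conditionally i.i.d. exposures of finite Sibson information, we determine exactly when the model can be reversed within a broad class of competitors (Theorems 1 and 2). The criterion holds in any dimension and for every distribution of modifiers, and it involves no genericity. Second, for monotone GEMs on the line, we give a rank coefficient whose sign is the causal direction. Under a support condition, it vanishes only if the mechanism is common to all units and strictly increasing (Theorem 3). Third, we give root-$n$ and finite-sample inference for this coefficient under arbitrary distributions, with an observable correction for noise (Theorems 4–6).

Section 2 sets up the model. Section 3 contains the identification results, and Section 4 treats noise. Section 5 develops estimation and inference. Section 6 gives examples that show why the main hypotheses are needed. All proofs are in the Supplementary Materials.

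## 2. Preliminaries

### 2.1 Generative exposure mappings with modifiers

All spaces are standard Borel and all maps are Borel. Each unit has a random exposure law $F$ on $\mathcal X$ and a modifier $Z$, neither of which is observed. On occasions $j=1,\dots,m$, with $2\le m<\infty$, we observe $X_j\in\mathcal X$ and
$$Y_j=g(X_j,Z)\in\mathcal Y. \tag{2.1}$$
We call (2.1) a GEM from $X$ to $Y$ and write $g_z=g(\cdot,z)$. A *noise-perturbed* GEM (NPGEM) has instead
$$Y_j=g(X_j,Z,\epsilon_j). \tag{2.2}$$
Noise that is shared by the occasions of a unit is part of $Z$, so it is already allowed in (2.1).

**Assumption 1.** $F$ and $Z$ are independent. Given $(F,Z)$, the exposures are i.i.d. with law $F$. In (2.2), the $\epsilon_j$ are i.i.d. and independent of $(F,Z,X_1,\dots,X_m)$.

Let $P_X=\mathbb EF$ and $P_Y$ be the pooled laws of $X_1$ and $Y_1$.

**Definition 1.** A GEM is *invertible* if, for almost every $z$, the map $g_z$ is injective on a Borel set of $P_X$-measure one. A GEM or NPGEM has *overlap* if $P_X\ll F$ almost surely.

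Models from $Y$ to $X$ are defined by exchanging the two variables.

### 2.2 Information carried by repeated measurements

**Definition 2.** For a Borel set $A\subset\mathcal X$, let
$$\nu_X(A)=\sup\sum_i \mathbb P(X_1\in A_i,\ X_2\in A_i)^{1/2},\qquad V(X)=\nu_X(\mathcal X)\in[1,\infty],$$
where the supremum is over finite Borel partitions $\{A_i\}$ of $A$. Define $\nu_Y$ and $V(Y)$ in the same way.

Since $\mathbb P(X_1,X_2\in A)^{1/2}=\|F(A)\|_2$, the set function $\nu_X$ is the variation of the $L^2$-valued measure $A\mapsto F(A)$. If $F$ has a random density $f$ with respect to a fixed measure $\lambda$, then
$$\nu_X(A)=\int_A\{\mathbb Ef(x)^2\}^{1/2}\,d\lambda(x), \tag{2.3}$$
whenever the integrand is integrable (Diestel and Uhl, 1977, Theorem II.2.4). Thus $2\log V(X)$ is Sibson's information of order two between the unit and one exposure (Sibson, 1969; Verdú, 2015). It is determined by the law of two occasions. It is finite if the unit densities have a common integrable envelope, if there are finitely many types of unit, or in the Gaussian random-intercept model.

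## 3. Asymmetry in GEMs with modifiers

### 3.1 General exposures and outcomes

**Definition 3.** When $V(X)<\infty$, the *conditional asymmetry coefficient* is
$$C_{X\to Y}=2\log V(Y)-2\log V(X).$$

It is unchanged by injective transformations of either variable. Below, $(g_z)_*\nu_X$ is the image measure and $\|\cdot\|$ is the total variation norm.

**Theorem 1.** *For an invertible GEM under Assumption 1, $V(X)\le V(Y)$. If $V(Y)<\infty$, then*
$$\mathbb E\big\|(g_Z)_*\nu_X-\nu_Y\big\|^2\le 2V(Y)\{V(Y)-V(X)\}. \tag{3.1}$$
*If $V(X)<\infty$, then $C_{X\to Y}=0$ if and only if $(g_z)_*\nu_X$ is the same measure for almost every $z$.*

In words, an outcome reveals at least as much about its unit as the exposure does, because it also reflects the modifier.

**Remark 1.** The Shannon counterpart explains the link with Purkayastha and Song (2023). For $U=(F,Z)$, the chain rule gives $I(U;Y_1)=I(Z;Y_1)+I(U;X_1)$. When the entropies are finite, this reads
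$$\{H(X_1\mid U)-H(Y_1\mid U)\}-\{H(X_1)-H(Y_1)\}=I(Z;Y_1)\ge0 .$$
So the within-unit entropy difference has a known sign once it is centred by the pooled one. That version is defined through the unit-level laws, whereas Definition 3 uses only two occasions.

A zero coefficient does not imply that the model can be reversed. The next theorem gives the exact condition. Call a model from $Y$ to $X$ *admissible* if it satisfies Assumption 1, with the variables exchanged, and is of one of two kinds:

- (A) an invertible GEM;
- (B) an NPGEM, with arbitrary mechanism and noise, that has overlap and $V(Y)<\infty$.

**Theorem 2.** *Consider a GEM from $X$ to $Y$ under Assumption 1, with $m\ge2$ occasions.*

*(a) Suppose that it is invertible and $V(X)<\infty$. The law of $(X_j,Y_j)_{j\le m}$ is also generated by an admissible model from $Y$ to $X$ if and only if*
$$Z\ \text{ is independent of }\ (Y_1,\dots,Y_m). \tag{3.2}$$

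*(b) Suppose that it has overlap and is not invertible. Then no noise-free GEM from $Y$ to $X$ that satisfies Assumption 1 and has $V(Y)<\infty$ generates the same law.*

Part (a) is a rigidity statement. If any admissible reverse model fits the data, then the inverse of the *true* mechanism already provides one. Condition (3.2) says that every $g_z$ sends the joint law of the exposures to the same law. The mechanisms may therefore differ only by symmetries of that joint law. In the following classes no such symmetries are available.

**Corollary 1.** *Consider an invertible GEM under Assumption 1 with $V(X)<\infty$ and $\mathcal Y=\mathbb R^d$. Then $C_{X\to Y}>0$, and no admissible reverse model exists, in each of the following cases.*

*(i) $Y_j=g_0(X_j)+Z$, where $Z$ is not almost surely constant.*

*(ii) $\mathcal X=\mathbb R^d$, $P_X$ has a Lebesgue density, each $g_z$ is the gradient of a convex function, and the $g_z$ are not almost all equal $P_X$-almost everywhere.*

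### 3.2 Monotone generative functions

For real variables, monotonicity lets us drop both the conditional independence of the exposures and the finiteness of $V$. In the rest of this section and in Section 4, $m=2$, the spaces $\mathcal X$ and $\mathcal Y$ are intervals, and the following replaces Assumption 1.

**Assumption 2.** The function $g$ is nondecreasing in its first argument. In (2.1), $Z$ is independent of $(X_1,X_2)$. In (2.2), $(Z,\epsilon_1,\epsilon_2)$ is independent of $(X_1,X_2)$, and $(Z,\epsilon_1)$ has the same law as $(Z,\epsilon_2)$.

We call such models *monotone*. The two exposures may be dependent and need not have the same law. Nonincreasing mechanisms are handled by changing the sign of $Y$.

Let $\mathcal M$ be the set of nondecreasing functions $\psi:\mathbb R\to[0,1]$. Fix $\gamma\in(1/2,1)$, for instance $\gamma=3/4$, and write
$$\Delta\psi(X)=\psi(X_2)-\psi(X_1),\qquad q_\psi(X)=|\Delta\psi(X)|^\gamma .$$

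**Definition 4.** The *within-unit spread* and the *rank asymmetry coefficient* are
$$\Psi(X)=\max_{\psi\in\mathcal M}\mathbb E\,q_\psi(X),\qquad R_{X\to Y}=\Psi(X)-\Psi(Y).$$

The maximum is attained (Lemma 3), and we write $\psi^*$ and $\phi^*$ for maximizers for $X$ and $Y$. Both quantities are unchanged by strictly monotone transformations of either variable, and $R_{Y\to X}=-R_{X\to Y}$. With a logarithm in place of the power, the optimization would resemble the interval-censored likelihood of Turnbull (1976) and the graph entropy of Körner (1973).

**Assumption 3.** The interval $\mathcal X$ is open, $X_1$ and $X_2$ have no atoms, and each $x\in\mathcal X$ has a neighbourhood $N$ such that $N\times N$ lies in the support of $(X_1,X_2)$.

Any joint density that is positive on $\mathcal X\times\mathcal X$, with $\mathcal X$ open, satisfies this assumption.

**Theorem 3.** *In a monotone GEM from $X$ to $Y$,*
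$$R_{X\to Y}\ \ge\ \tfrac12\gamma(1-\gamma)\,\mathbb E\operatorname{Var}\{\Delta\phi^*(Y)\mid X_1,X_2\}\ \ge\ 0. \tag{3.3}$$
*Under Assumption 3, $R_{X\to Y}=0$ if and only if there is one strictly increasing function $g_0$ such that $Y_j=g_0(X_j)$ almost surely for $j=1,2$.*

Hence, under Assumption 3, any heterogeneity of the mechanism identifies the direction among monotone GEMs. The cause is the variable with the larger within-unit spread.

## 4. Asymmetry under occasion-specific noise

Occasion-specific noise can widen the spread of the outcome. It also produces discordant pairs, and these are observable. Let
$$p=\mathbb P\{\operatorname{sign}(X_2-X_1)\ne\operatorname{sign}(Y_2-Y_1)\}.$$

**Theorem 4.** *(a) In a monotone NPGEM from $X$ to $Y$, with noise of any size, $R_{X\to Y}\ge-(2p)^\gamma$. Consequently, $R_{X\to Y}>(2p)^\gamma$ excludes every monotone NPGEM from $Y$ to $X$.*

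*(b) Let $Y_1$ and $Y_2$ have densities bounded by $M$. Let $Y_j^*=Y_j+\epsilon_j$, where $\mathbb E\epsilon_j^2\le\sigma^2$ and the errors may depend arbitrarily on all other variables. Then*
$$|R_{X\to Y^*}-R_{X\to Y}|\le 6^\gamma(M\sigma)^{2\gamma/3}.$$

*(c) In the setting of (b), suppose that $(X,Y)$ follows a monotone GEM with $R_{X\to Y}>0$ and $\mathbb P(Y_1=Y_2)=0$. There is $\sigma_0>0$ such that every contamination with $\sigma<\sigma_0$ satisfies $R_{X\to Y^*}>(2p^*)^\gamma$, where $p^*$ is the discordance probability of $(X,Y^*)$.*

The threshold in (a) requires no knowledge of the noise law. Example 4 shows that some limit on the noise is necessary for identification.

## 5. Estimation and inference

We observe $n$ i.i.d. units, each on two occasions, and write $\mathbb P_n$ for their empirical distribution. In this section $R=R_{X\to Y}$, and $K_\gamma$ denotes constants that depend only on $\gamma$.

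### 5.1 Plug-in estimation

Let $\hat\Psi(X)=\max_{\psi\in\mathcal M}\mathbb P_nq_\psi(X)$, with a step-function maximizer $\hat\psi$ chosen by a fixed rule. Define $\hat\Psi(Y)$ and $\hat\phi$ likewise, and put $\hat R=\hat\Psi(X)-\hat\Psi(Y)$. Each maximization is a concave program on a simplex, whose variables are the increments of $\psi$ between consecutive observations. The value depends only on ranks, and there is no bandwidth.

**Theorem 5.** *For every law of $(X_1,X_2,Y_1,Y_2)$ on $\mathbb R^4$, we have $\mathbb E|\hat R-R|\le K_\gamma n^{-1/2}$ and*
$$\sqrt n(\hat R-R)\ \xrightarrow{\ d\ }\ N(0,s^2),\qquad s^2=\operatorname{Var}\{q_{\psi^*}(X)-q_{\phi^*}(Y)\}.$$
*The sample variance $\hat s^2$ of $q_{\hat\psi}(X)-q_{\hat\phi}(Y)$ converges to $s^2$ in probability. If Assumption 3 holds and $R>0$, then $s^2>0$.*

Whenever $s^2>0$, the Wald interval $\hat R\pm z_{\alpha/2}\hat s/\sqrt n$ therefore has asymptotic coverage $1-\alpha$.

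**Remark 2.** The uniform bound would fail for $\gamma<1/2$. Let $X_1$ be uniform on $(0,1)$ and $X_2=X_1+\delta$. As $\delta\to0$ we have $\Psi(X)\le\delta^\gamma\to0$, while $\hat\Psi(X)=n^{-\gamma}$ with probability tending to one.

The general coefficient of Section 3.1 can also be estimated. A *generating sequence* is a sequence of finite Borel partitions, each refining the previous one, that together generate the Borel sets.

**Proposition 1.** *Let $X_1,X_2$ be conditionally i.i.d., and let $(\mathcal A_k)$ be a generating sequence. If $k_n\to\infty$ and $|\mathcal A_{k_n}|=o(\sqrt n)$, then*
$$\sum_{A\in\mathcal A_{k_n}}\mathbb P_n(X_1,X_2\in A)^{1/2}\ \to\ V(X)\quad\text{in probability},$$
*including when $V(X)=\infty$.*

Applied to both variables, this recovers the sign of $C_{X\to Y}$ consistently whenever that coefficient is nonzero.

### 5.2 Data-splitting and cross-fitting

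Let $n=2N$ and split the units into two folds of size $N$. Superscripts indicate the fold used. Put
$$T_1=\mathbb P^{(2)}q_{\hat\psi^{(1)}}(X)-\hat\Psi^{(2)}(Y),$$
and define $T_2$ by exchanging the folds. For $\alpha\in(0,1)$, set
$$L_\alpha=\frac{T_1+T_2}{2}-\Big\{\frac{2\log(1/\alpha)}{N}\Big\}^{1/2}.$$
The first term of $T_1$ is evaluated out of sample and the second is maximized in sample, so both biases lower $T_1$. We borrow this device from universal inference (Wasserman, Ramdas and Balakrishnan, 2020).

**Theorem 6.** *For every law of $(X_1,X_2,Y_1,Y_2)$ on $\mathbb R^4$, every $N$ and every $\alpha\in(0,1)$,*
$$\mathbb P(L_\alpha\le R)\ge1-\alpha,\qquad \mathbb P\Big\{L_\alpha\ge R-K_\gamma\sqrt{\log(4/\alpha)/n}\Big\}\ge1-\alpha .$$
*For fixed $\alpha$, $L_\alpha\to R$ in probability.*

### 5.3 Testing the direction

Theorems 3, 4 and 6 give two tests. Let $\bar p$ be the Clopper–Pearson upper $(1-\alpha)$ confidence bound for $p$.

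**Corollary 2.** *(a) The test that rejects $Y\to X$ when $L_\alpha>0$ has level $\alpha$ over all monotone GEMs from $Y$ to $X$. Its power is at least $1-\alpha$ whenever $R>K_\gamma\sqrt{\log(4/\alpha)/n}$. It is consistent against every monotone GEM from $X$ to $Y$ that satisfies Assumption 3 and is not given by one strictly increasing function.*

*(b) The test that rejects $Y\to X$ when $L_\alpha>(2\bar p)^\gamma$ has level $2\alpha$ over all monotone NPGEMs from $Y$ to $X$. It is consistent whenever $R>(2p)^\gamma$.*

## 6. Examples

**Example 1 (one occasion is not enough).** Let $X_j=A+e_j$ and $Y_j=X_j+Z$, with independent centred normal variables of variances $\tau^2$, $1$ and $\sigma^2>0$ for $A$, $e_j$ and $Z$. By (2.3),
$$C_{X\to Y}=\frac12\log\frac{1+2\tau^2+2\sigma^2}{1+2\tau^2}>0 .$$
With one occasion, regressing $X_1$ on $Y_1$ gives an invertible reverse GEM.

**Example 2 (a zero coefficient).** On the circle, let $F$ have density $1+\cos(x-A)$ with respect to the uniform law, where $A$ is uniform. Then $\nu_X$ is a multiple of the uniform law, so all measure-preserving bijections give $C_{X\to Y}=0$. The exposure pair has density $1+\frac12\cos(x_1-x_2)$. If $g_Z$ is a random rotation, (3.2) holds and the model is reversible. If instead a fair coin decides whether to exchange two adjacent quarter arcs, (3.2) fails and the direction is identified.

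**Example 3 (the hypotheses of Theorem 2).** If $e_j=0$ and $\tau>0$ in Example 1, then $V(X)=\infty$. The one-occasion reversal then works for every $m$, although (3.2) fails.

Next, let the $X_j$ be i.i.d. uniform on $(0,1)$, and let $Y_j=X_j+Z$ with $Z$ uniform on $\{0,1\}$. Then $X_j=Y_j-\lfloor Y_j\rfloor$ is a reverse GEM with $V(Y)=\sqrt2$, and again (3.2) fails. So overlap cannot be removed from (B).

**Example 4 (too much noise).** Let $X_j=A+e_j$ and $Y_j=X_j+Z+\epsilon_j$, with independent standard normal variables. Then
$$X_j=\tfrac12Y_j+\tfrac12(A-Z)+\tfrac12(e_j-\epsilon_j)$$
is a monotone NPGEM from $Y$ to $X$ that satisfies Assumption 1. No number of occasions identifies the direction.

## 7. Concluding remarks

In an invertible GEM, independent variation of the mechanism leaves an asymmetry that is visible in two occasions. For exposures of finite information, Theorem 2 describes every case in which an admissible reversal remains possible. For monotone mechanisms on the line, the asymmetry can be measured from ranks and tested in finite samples.

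The results require that a unit keep the same mechanism on both occasions. They compare the two directions and do not exclude a hidden common cause. On general spaces we have proved consistency without a rate, and we have given no estimator for identifiable cases in which $C_{X\to Y}=0$. We do not claim that the noise threshold of Theorem 4 is optimal.

## Supplementary Materials

### S1. Proofs of Theorem 1 and Proposition 1

**Lemma 1.** *Let $X_1,X_2$ be conditionally i.i.d. with random law $F$, and let $(\mathcal A_k)$ be a generating sequence.*

*(a) $\nu_X$ is a measure with the same null sets as $P_X$.*

*(b) If $A$ is a union of cells of some $\mathcal A_l$, then $\sum_{B\in\mathcal A_k,\,B\subset A}\|F(B)\|_2$ increases to $\nu_X(A)$ as $k\to\infty$.*

*(c) If $V(X)<\infty$, then $F$ almost surely has a density $\rho$ with respect to $\nu_X$, and $\mathbb E\int\rho^2d\nu_X\le V(X)$.*

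*(d) If $u$ is injective on a Borel set of $P_X$-measure one, then $\nu_{u(X)}=u_*\nu_X$.*

*Proof.* The set function $\nu_X$ is superadditive by definition, and countably subadditive by the triangle inequality in $L^2$. Also
$$P_X(A)\le\|F(A)\|_2\le P_X(A)^{1/2}.$$
These facts give (a).

The sums in (b) increase by the triangle inequality. Any finite Borel partition of $A$ can be approximated in $P_X$-measure by a partition of $A$ into unions of cells. Since $\big|\|F(B)\|_2-\|F(B')\|_2\big|\le P_X(B\triangle B')^{1/2}$, the limit is $\nu_X(A)$.

For (c), set $\rho_k=F(B)/\nu_X(B)$ on each non-null cell $B\in\mathcal A_k$. Null cells are almost surely $F$-null. Under the finite measure $\mathbb P\otimes\nu_X$, the sequence $(\rho_k)$ is a martingale, and
$$\mathbb E\int\rho_k^2\,d\nu_X=\sum_B\frac{\|F(B)\|_2^2}{\nu_X(B)}\le V(X).$$
Its $L^2$ limit integrates to $F(B)$ over every cell, and is therefore a density of $F$.

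For (d), let $u$ be injective on $D$ with $P_X(D)=1$. By the Lusin–Souslin theorem (Kechris, 1995, Corollary 15.2), $u$ is a Borel isomorphism of $D$ onto the Borel set $u(D)$. The partitions in Definition 2 thus correspond, up to null sets. ∎

**Proof of Theorem 1.** Let $(\mathcal B_k)$ be a generating sequence for $\mathcal Y$. For a cell $B$, put
$$a_B(z)=\|F(g_z^{-1}B)\|_2,\qquad b_B=\mathbb P(Y_1,Y_2\in B)^{1/2}.$$
Since $Z$ is independent of $(X_1,X_2)$, we have $b_B^2=\mathbb E\,a_B(Z)^2$. Summing over $B\in\mathcal B_k$, define
$$s_k=\sum_Bb_B,\qquad t_k=\mathbb E\sum_Ba_B(Z).$$
Jensen's inequality gives $t_k\le s_k$. By Lemma 1(b), $s_k\uparrow V(Y)$. By Lemma 1(b) and (d), applied to $g_z(X)$, and by monotone convergence, $t_k\uparrow V(X)$. Hence $V(X)\le V(Y)$.

Now suppose that $V(Y)<\infty$. Omitting cells with $b_B=0$, on which $a_B(Z)=0$ almost surely,
$$\sum_B\frac{\mathbb E\{a_B(Z)-b_B\}^2}{b_B}=2(s_k-t_k).$$
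The Cauchy–Schwarz inequality gives
$$\mathbb E\Big\{\sum_B|a_B(Z)-b_B|\Big\}^2\le2s_k(s_k-t_k).$$
Fix $l$, group the cells of $\mathcal B_k$ within those of $\mathcal B_l$, and let $k\to\infty$. Lemma 1(b), (d) and Fatou's lemma yield
$$\mathbb E\Big\{\sum_{A\in\mathcal B_l}\big|(g_Z)_*\nu_X(A)-\nu_Y(A)\big|\Big\}^2\le2V(Y)\{V(Y)-V(X)\}.$$
Letting $l\to\infty$ proves (3.1). In particular, $V(Y)=V(X)<\infty$ forces $(g_z)_*\nu_X=\nu_Y$ for almost every $z$.

Conversely, suppose that $(g_z)_*\nu_X=\mu$ for almost every $z$. Then $a_B(Z)\le\mu(B)$, so $b_B\le\mu(B)$ and $V(Y)\le\mu(\mathcal Y)=V(X)$. ∎

**Proof of Proposition 1.** For a sample proportion $\hat\pi$ with mean $\pi>0$,
$$\mathbb E|\hat\pi^{1/2}-\pi^{1/2}|\le\pi^{-1/2}\,\mathbb E|\hat\pi-\pi|\le n^{-1/2}.$$
The error is zero if $\pi=0$. Sum over the cells and apply Lemma 1(b). ∎

### S2. Proofs of Theorem 2 and Corollary 1

We first show that being a function within units is an observable property.

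**Lemma 2.** *Let $(X_1,Y_1)$ and $(X_2,Y_2)$ be conditionally i.i.d. with random law $Q$, and suppose that $V(Y)<\infty$. Whether or not $X$ is a function of $Y$ under almost every $Q$ is determined by the law of $(X_1,Y_1,X_2,Y_2)$.*

*Proof.* For a Borel set $A\subset\mathcal X$, define the random measure $G_A(B)=Q(A\times B)$ and the observable quantity
$$W_k(A)=\sum_{B\in\mathcal B_k}\mathbb P(Y_1,Y_2\in B,\ X_1\in A,\ X_2\notin A)^{1/2}=\sum_{B\in\mathcal B_k}\{\mathbb E\,G_A(B)G_{A^c}(B)\}^{1/2}.$$
Both $G_A$ and $G_{A^c}$ are dominated by the $Y$-marginal of $Q$. By the argument for Lemma 1(c), they have densities $\rho_A,\rho_{A^c}\in L^2(\mathbb P\otimes\nu_Y)$. Cauchy–Schwarz and $L^2$ martingale convergence give
$$W_k(A)^2\le V(Y)\sum_B\frac{\mathbb E\,G_A(B)G_{A^c}(B)}{\nu_Y(B)}\ \longrightarrow\ V(Y)\,\mathbb E\int\rho_A\rho_{A^c}\,d\nu_Y .$$
In the other direction, Jensen's inequality gives
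$$W_k(A)\ge\mathbb E\sum_B\min\{G_A(B),G_{A^c}(B)\}\ge\mathbb E\int\min(\rho_A,\rho_{A^c})\,d\nu_Y .$$
Thus $W_k(A)\to0$ if and only if $G_A$ and $G_{A^c}$ are almost surely mutually singular. Equivalently, $Q(X\in A\mid Y)\in\{0,1\}$ almost surely. This holds for all $A$ in a countable family that separates points if and only if the conditional law of $X$ given $Y$ under $Q$ is almost surely a point mass. ∎

**Proof of Theorem 2(a), necessity.** Suppose that an admissible reverse model generates the same law. Denote its random law for $Y$ by $G'$ and its modifier by $Z'$.

*Step 1: reduction of (B) to (A).* In case (B), both $V(X)$ and $V(Y)$ are finite. In the forward model, each variable is a function of the other within almost every unit. By Lemma 2, applied in both directions, the same holds in the reverse model.

Hence the reverse conditional law of $X$ given $(Y,Z')=(y,z')$ is a point mass for almost every $(y,z')$. Call this point $h(y,z')$. Moreover, $h(\cdot,Z')$ is almost surely injective on a Borel set of $G'$-measure one. By overlap, that set has $P_Y$-measure one. The reverse model is therefore an invertible GEM.

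*Step 2: the mechanisms preserve $\nu$.* Theorem 1, applied in both directions, gives $V(X)=V(Y)<\infty$. By (3.1),
$$(g_z)_*\nu_X=\nu_Y\quad\text{and}\quad(h_{z'})_*\nu_Y=\nu_X$$
for almost all $z$ and $z'$.

*Step 3: a second inequality.* By Lemma 1(c), $(X_1,\dots,X_m)$ has a density $r_X$ with respect to $\nu_X^{\otimes m}$. Define $r_Y$ likewise. With the bounded, strictly convex function $\Phi(t)=1/(1+t)$ on $[0,\infty)$, put
$$D(X)=\int\Phi(r_X)\,d\nu_X^{\otimes m},\qquad D(Y)=\int\Phi(r_Y)\,d\nu_Y^{\otimes m}.$$
Both are finite and depend only on the observed law.

For almost every $z$, the map $g_z$ is an isomorphism of $(\mathcal X,\nu_X)$ onto $(\mathcal Y,\nu_Y)$ up to null sets. So the conditional law of $(Y_1,\dots,Y_m)$ given $Z=z$ has a density $r_z$ with respect to $\nu_Y^{\otimes m}$, and
$$\int\Phi(r_z)\,d\nu_Y^{\otimes m}=D(X).$$
We take a jointly measurable version of $r_z$, which exists because the spaces are standard Borel. Since $r_Y=\mathbb E\,r_Z$, Jensen's inequality gives $D(Y)\le D(X)$, with equality only if $r_Z=r_Y$ almost everywhere, almost surely.

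The same argument in the reverse model gives $D(X)\le D(Y)$. Equality therefore holds, and (3.2) follows.

**Proof of Theorem 2(a), sufficiency.** By invertibility, the conditional law of $X_1$ given $(Y_1,Z)$ is a point mass. So there is a Borel function $h$ with $X_j=h(Y_j,Z)$ almost surely for every $j$.

Take $G'$ with the law of $(g_Z)_*F$ and independent of $Z$, and draw $Y'_1,\dots,Y'_m$ i.i.d. from $G'$. By (3.2), $(Y'_1,\dots,Y'_m,Z)$ has the same law as $(Y_1,\dots,Y_m,Z)$. Setting $X'_j=h(Y'_j,Z)$ thus reproduces the observed law.

Finally, $g(h(Y_1,Z),Z)=Y_1$ almost surely, and $Y_1$ is independent of $Z$. For almost every $z$, the map $h_z$ is therefore injective on the set $\{y:g_z(h_z(y))=y\}$, which has $P_Y$-measure one. The reverse GEM is invertible.

**Proof of Theorem 2(b).** Suppose that such a reverse GEM exists. By Lemma 2, $X$ is a function of $Y$ within almost every unit of the forward model as well. Then $g_Z$ is almost surely injective on a Borel set of $F$-measure one. By overlap, that set has $P_X$-measure one, contradicting non-invertibility. ∎

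**Proof of Corollary 1.** Suppose that $C_{X\to Y}=0$. By Theorem 1, $(g_z)_*\nu_X$ is the same for almost every $z$.

In case (i) this is impossible, because distinct translates of a finite nonzero measure on $\mathbb R^d$ are distinct. In case (ii), $\nu_X$ is finite and absolutely continuous. A gradient of a convex function that sends such a measure to a given measure is unique almost everywhere (McCann, 1995), which again gives a contradiction. Hence $C_{X\to Y}>0$.

By Lemma 1(d), condition (3.2) would imply $V(Y)=V(X)$. So (3.2) fails, and Theorem 2(a) applies. ∎

### S3. Proof of Theorem 3

Put $\kappa=\gamma(1-\gamma)$. The function $t^\gamma+\kappa t^2/2$ is concave on $[0,1]$. A nondecreasing function from a subset of $\mathbb R$ into $[0,1]$ extends to a member of $\mathcal M$, and we use this without further comment.

**Lemma 3.** *For every law of $(X_1,X_2)$, the maximum defining $\Psi(X)$ is attained. Every maximizer $\psi^*$ satisfies*
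$$\mathbb E\big(|\Delta\psi(X)|-|\Delta\psi^*(X)|\big)^2\le\frac4\kappa\{\Psi(X)-\mathbb Eq_\psi(X)\},\qquad\psi\in\mathcal M, \tag{S.1}$$
*and $\Delta\psi^*(X)\ne0$ almost surely on $\{X_1\ne X_2\}$.*

*Proof.* By Helly's theorem, a maximizing sequence has a subsequence that converges at every point. Dominated convergence shows that the limit is a maximizer.

The map $\psi\mapsto|\Delta\psi(X)|$ is affine on $\mathcal M$, because increments of members of $\mathcal M$ never have opposite signs. For $a,b\in[0,1]$,
$$\Big(\frac{a+b}2\Big)^\gamma\ge\frac{a^\gamma+b^\gamma}2+\frac\kappa8(a-b)^2 .$$
Comparing $\psi^*$ with $(\psi+\psi^*)/2$ gives (S.1).

Finally, take a strictly increasing $\psi_0\in\mathcal M$ and compare $\psi^*$ with $(1-t)\psi^*+t\psi_0$. This gives
$$\Psi(X)\ge(1-t)^\gamma\Psi(X)+t^\gamma\,\mathbb E\big[q_{\psi_0}(X);\ \Delta\psi^*(X)=0\big].$$
As $t\downarrow0$, we have $t^\gamma/t\to\infty$, so the last expectation must vanish. ∎

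**Proof of Theorem 3.** Let $\psi_z=\phi^*\circ g_z$ and $\bar\psi=\mathbb E\psi_Z$. These functions are nondecreasing with values in $[0,1]$. By independence,
$$\mathbb E\big\{|\Delta\phi^*(Y)|\ \big|\ X_1,X_2\big\}=|\Delta\bar\psi(X)| .$$
Given $(X_1,X_2)$, the increment $\Delta\phi^*(Y)$ does not change sign. Jensen's inequality for $t^\gamma+\kappa t^2/2$ therefore yields
$$\Psi(Y)+\frac\kappa2\,\mathbb E\operatorname{Var}\{\Delta\phi^*(Y)\mid X_1,X_2\}\le\mathbb Eq_{\bar\psi}(X)\le\Psi(X). \tag{S.2}$$
This is (3.3).

If $Y_j=g_0(X_j)$ with $g_0$ strictly increasing, then $R_{X\to Y}=0$ by invariance. Conversely, suppose that $R_{X\to Y}=0$ and Assumption 3 holds. By (S.2), $\bar\psi$ is a maximizer for $X$. Also, for almost every $z$, the function $d_z=\psi_z-\bar\psi$ satisfies $d_z(X_1)=d_z(X_2)$ almost surely. Call such $z$ good.

The maximizer $\bar\psi$ has two further properties.

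- It is strictly increasing on $\mathcal X$. Otherwise Assumption 3 would give positive probability to $\{X_1\ne X_2,\ \Delta\bar\psi(X)=0\}$, contrary to Lemma 3.
- Its infimum and supremum over $\mathcal X$ are $0$ and $1$. Otherwise an affine rescaling would increase the objective, which is positive.

Fix a good $z$. The function $d_z$ is continuous outside a countable set. If $(x,x')$ is in the support of $(X_1,X_2)$ and both are continuity points, then $d_z(x)=d_z(x')$. By Assumption 3 and the connectedness of $\mathcal X$, the function $d_z$ takes a single value $c_z$ at all its continuity points. Since $0\le\bar\psi+c_z\le1$ on a dense subset of $\mathcal X$, the second property forces $c_z=0$. Thus
$$\phi^*(g_z(x))=\bar\psi(x)\quad\text{for all but countably many }x\in\mathcal X. \tag{S.3}$$

Let $g_0=g_{z_0}$ for one good $z_0$. By (S.3) and the first property, $g_0$ is strictly increasing. Let $z$ be another good value, and suppose that (S.3) holds at $x$ for both $z$ and $z_0$ while $g_z(x)\ne g_0(x)$. Then $\phi^*$ takes the value $\bar\psi(x)$ on a nondegenerate interval. There are only countably many such values, and $\bar\psi$ is injective. Hence $g_z=g_0$ outside a countable set. Since the exposures have no atoms and are independent of $Z$, we conclude that $Y_j=g_0(X_j)$ almost surely. ∎

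### S4. Proof of Theorem 4

(a) Fix $\phi\in\mathcal M$ and put $\bar\psi(x)=\mathbb E\,\phi(g(x,Z,\epsilon_1))$, which is nondecreasing. Let $D=\Delta\phi(Y)$ if $X_2\ge X_1$, and $D=-\Delta\phi(Y)$ otherwise. By Assumption 2,
$$\mathbb E(D\mid X_1,X_2)=|\Delta\bar\psi(X)| .$$
The negative part $D^-$ is at most one and vanishes on concordant pairs, so $\mathbb ED^-\le p$. Using $|D|=D+2D^-$, Jensen's inequality and $(a+b)^\gamma\le a^\gamma+b^\gamma$, we obtain
$$\mathbb E|D|^\gamma\le\mathbb E\big\{|\Delta\bar\psi(X)|+2\,\mathbb E(D^-\mid X_1,X_2)\big\}^\gamma\le\Psi(X)+(2p)^\gamma .$$
Maximizing over $\phi$ gives the inequality. Exchanging the variables gives the stated consequence.

(b) For $\phi\in\mathcal M$ and $t>0$, we have $\int\{\phi(y+t)-\phi(y-t)\}\,dy\le2t$. Hence
$$\mathbb E|\phi(Y_j^*)-\phi(Y_j)|\le\mathbb P(|\epsilon_j|>t)+2Mt\le\sigma^2/t^2+2Mt .$$
At $t=(\sigma^2/M)^{1/3}$ the right side equals $3(M\sigma)^{2/3}$. Since $\big||a|^\gamma-|b|^\gamma\big|\le|a-b|^\gamma$, Jensen's inequality gives
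$$|\mathbb Eq_\phi(Y^*)-\mathbb Eq_\phi(Y)|\le\{6(M\sigma)^{2/3}\}^\gamma$$
uniformly in $\phi$. This proves (b).

(c) The uncontaminated pairs are almost surely concordant. For every $t>0$,
$$p^*\le\mathbb P(|Y_2-Y_1|\le t)+4\sigma^2/t^2 .$$
Thus $p^*\to0$ as $\sigma\to0$, uniformly over contaminations. Now apply (b). ∎

### S5. Proofs of Theorems 5 and 6 and Corollary 2

Write $P$ for the population law, and let
$$\eta_X=\sup_{\psi\in\mathcal M}|(\mathbb P_n-P)q_\psi(X)| .$$
Define $\eta_Y$ likewise. These suprema are measurable, since they can be taken over step functions with rational values and breakpoints at rationals or atoms.

*An entropy bound.* Under any probability measure, $\mathcal M$ can be covered by $\exp(K/\delta)$ brackets of $L^2$-size $\delta$, where $K$ is universal (van der Vaart and Wellner, 1996, Theorem 2.7.5). Apply this to the average of the laws of $X_\wedge=\min(X_1,X_2)$ and $X_\vee=\max(X_1,X_2)$.

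A bracket $[l,u]$ for $\psi$ gives the bracket
$$\big[\{l(X_\vee)-u(X_\wedge)\}_+,\ u(X_\vee)-l(X_\wedge)\big]$$
for $|\Delta\psi(X)|$, of size at most $2\delta$. Raising its endpoints to the power $\gamma$ gives a bracket for $q_\psi$ of size at most $(2\delta)^\gamma$. The class $\{q_\psi\}$ therefore has bracketing entropy at most $K_\gamma\delta^{-1/\gamma}$.

Since $\gamma>1/2$, the square root of this bound is integrable at zero. By Theorem 19.5 and Corollary 19.35 of van der Vaart (1998), the class is Donsker under every $P$, and
$$\mathbb E\eta_X\le K_\gamma n^{-1/2},\qquad\mathbb E\eta_Y\le K_\gamma n^{-1/2}. \tag{S.4}$$

**Proof of Theorem 5.** The first claim follows from $|\hat R-R|\le\eta_X+\eta_Y$ and (S.4).

Next, $\Psi(X)-Pq_{\hat\psi}\le2\eta_X$. By (S.1) and the Hölder continuity of $t^\gamma$, we get $P(q_{\hat\psi}-q_{\psi^*})^2\to0$ in probability. Asymptotic equicontinuity (van der Vaart, 1998, Lemma 19.24) now gives
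$$0\le\hat\Psi(X)-\mathbb P_nq_{\psi^*}\le(\mathbb P_n-P)(q_{\hat\psi}-q_{\psi^*})=o_P(n^{-1/2}).$$
The same holds for $Y$. Hence
$$\hat R-R=(\mathbb P_n-P)\{q_{\psi^*}(X)-q_{\phi^*}(Y)\}+o_P(n^{-1/2}),$$
and the central limit theorem applies.

Applying (S.1) to the empirical law shows that $\mathbb P_n(q_{\hat\psi}-q_{\psi^*})^2\to0$ in probability, and likewise for $Y$. All the functions are bounded, so $\hat s^2\to s^2$ in probability.

Finally, if $s^2=0$, then $q_{\psi^*}(X)=q_{\phi^*}(Y)+R\ge R$ almost surely. Under Assumption 3, both exposures fall with positive probability in any neighbourhood of a continuity point of $\psi^*$ in $\mathcal X$. Thus $q_{\psi^*}(X)$ is arbitrarily small with positive probability, which forces $R\le0$. ∎

**Proof of Theorem 6.** Condition on the first fold. The first term of $T_1$ has mean at most $\Psi(X)$. The second has mean at least $\Psi(Y)$, since it dominates $\mathbb P^{(2)}q_{\phi^*}(Y)$. So the conditional mean of $T_1$ is at most $R$.

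Changing one unit in the second fold changes $T_1$ by at most $2/N$. The bounded-differences inequality (McDiarmid, 1989), in its moment generating function form, gives
$$\mathbb E\,e^{t(T_1-R)}\le e^{t^2/(2N)},\qquad t\ge0 .$$
The same bound holds for $T_2$, and by convexity for $T=(T_1+T_2)/2$. Hence $\mathbb P(T-R>u)\le e^{-Nu^2/2}$ for $u>0$, which is the first assertion.

Let $\eta$ be the largest of the four quantities $\eta_X,\eta_Y$ computed on the two folds. Then $Pq_{\hat\psi^{(1)}}\ge\Psi(X)-2\eta$, and likewise for the second fold, so
$$R-4\eta\le T\le R+2\eta .$$
Each of the four suprema has bounded differences $1/N$. By (S.4) and McDiarmid's inequality,
$$\mathbb P(\eta>K_\gamma N^{-1/2}+u)\le4e^{-2Nu^2}.$$
Taking $u^2=\log(4/\alpha)/(2N)$ gives the second assertion. The same two displays show that $L_\alpha\to R$ in probability. ∎

**Proof of Corollary 2.** A monotone GEM from $Y$ to $X$ has $R\le0$ by Theorem 3. A monotone NPGEM from $Y$ to $X$ has $R\le(2p)^\gamma$ by Theorem 4. The level statements follow from Theorem 6 and $\mathbb P(\bar p<p)\le\alpha$. The power statements follow from Theorem 6, the equality case of Theorem 3, and the convergence of $\bar p$ to $p$. ∎
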